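\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bD}{\mathbf{D}}

\title{\LARGE\bf Approximating state feedback without an observer\\ by signal injection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that signal injection can make the observer unnecessary. Consider an analytic, accessible, control-affine system whose virtual output $L_gh$ is not identically zero. If it has one input, subject to unknown bounded disturbances, then every smooth state feedback that dynamic output feedback can approximate (on compact sets of states and times) can also be approximated by a memoryless law $u=k(t,y)$. We characterize these state feedbacks. If instead the system is undisturbed and observable, and the matrix $L_gh$ has rank at least two at some point, then every smooth state feedback can be so approximated. Global stabilization by smooth state feedback then implies semiglobal practical stabilization by periodic static output feedback. The laws use large amplitudes and high frequencies, for which no bound is given.
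\end{abstract}

\section{Introduction}
An output feedback usually consists of an observer followed by a state feedback. Signal injection was devised to help the observer. Combes, Jebai, Malrait, Martin and Rouchon~\cite{CJMMR} showed that a fast oscillation in the input creates a ripple in the output, whose amplitude is a new ``virtual'' measurement $L_gh$. The ripple is then demodulated and the result is passed to the observer. We ask here how much of this machinery is needed. For large classes of systems, the answer is that the controller needs a clock and no state at all.

To be specific, let
\begin{equation}\label{eq:sys}
\dot x=f(x)+\sum_{i=1}^m g_i(x)(u_i+d_i),\qquad y=h(x),
\end{equation}
where $x\in\R^n$, $y\in\R^p$, and $d$ is an unknown bounded disturbance acting on some, possibly none, of the inputs. We want the trajectories under a memoryless law $u=k(t,y)$ to follow those under a given smooth state feedback, with any prescribed accuracy on compact sets of states and times. For analytic accessible systems we prove the following.
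\begin{itemize}
\item With one disturbed input and $L_gh\not\equiv0$, this is possible exactly when it is possible with a dynamic controller. For a scalar output of finite relative degree, the equivalence fails whenever $L_gh\equiv0$. So the virtual output of~\cite{CJMMR} decides whether memory is needed.
\item Without disturbance, it is possible for every state feedback if the system is observable and the matrix $L_gh$ has rank at least two somewhere. Rank one is not sufficient in general.
\item If $g_1\not\equiv0$, it is possible for every state feedback from a single scalar output, after almost any polynomial perturbation of that output.
\end{itemize}
These are existence results. Unlike in~\cite{CJMMR}, the input is not kept bounded as the accuracy improves, and the tolerated measurement noise is not estimated.

Signal injection comes from the sensorless control of motors~\cite{JL}. The theory of~\cite{CJMMR} has been extended to other filters~\cite{Yi}, to higher order~\cite{Sur3} and to pulse-width modulation~\cite{SurPWM}, always with a demodulator. The general output feedback theorems for systems that are not uniformly observable~\cite{Coron,ST,ABGSS} also use controllers with a state. Stabilization by static time-varying output feedback is Brockett's problem~\cite{Brockett}, studied mostly for linear systems~\cite{Leonov,MA04}.

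The closest nonlinear results are those of extremum seeking. There the approximation of Lie brackets~\cite{KJ,SL} turns memoryless laws into gradient feedbacks $-L_gh$, see~\cite{DSEJ,SK,Suttner}, and also gives access to second derivatives~\cite{Labar}. These laws descend a measured cost. We are not aware of earlier work that reaches arbitrary state feedbacks, or that uses the information carried by the drift. In~\cite{AC,AS} arbitrary flows are realized or approximated, but through controls that depend on the full state or through bracket assumptions on the control fields.

Our proof has two main ingredients. The first is algebraic: the functions that can be fed back form an algebra, which is essentially stable under differentiation along the $g_i$. We use the saturation method of~\cite{JK} and a device for finding modules inside Lie algebras from~\cite{KK}. The second is a Doppler effect. If a function $\eta$ is placed in the phase of the injected signal, with a gain proportional to the frequency, the averaged system depends on $\dot\eta$. The plant thus differentiates its own outputs. Phase modulation with a fixed gain appears in~\cite{SK}.

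Section~\ref{sec:main} states the results and derives their consequences. Section~\ref{sec:avg} carries out the averaging. Section~\ref{sec:extract} extracts the virtual outputs and proves the theorems. Section~\ref{sec:ex} contains examples and counterexamples.

\section{Signal injection and memoryless feedback}\label{sec:main}
The maps $f,g_i,h$ are smooth on $\R^n$, and $g$ is the matrix with columns $g_i$. We write $X\psi$ for the Lie derivative $L_X\psi$, and $L_gh$ for the $p\times m$ matrix $(g_ih_j)$. A set $I\subset\{1,\dots,m\}$ of disturbed inputs is given. A disturbance is a bounded measurable $d$ with $d_i=0$ for $i\notin I$.

A \emph{controller} is a smooth system
\[
u=k(t,y,z),\qquad \dot z=a(t,y,z),\qquad z(0)=0,
\]
of any finite dimension. It is \emph{memoryless} if there is no $z$. We compare the closed loop with the ideal loop
\begin{equation}\label{eq:ideal}
\dot{\bar x}=f(\bar x)+g(\bar x)\bigl(\alpha(\bar x)+d\bigr).
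\end{equation}
A class of controllers \emph{reproduces} the smooth feedback $\alpha:\R^n\to\R^m$ if, for every compact $K$ and all $T,\bar d,\eps>0$, it contains a controller with the following property. Whenever $\|d\|_\infty\le\bar d$ and a solution of~\eqref{eq:ideal} stays in $K$ on $[0,t]\subset[0,T]$, the closed-loop solution with the same $d$ and $x(0)=\bar x(0)$ exists on $[0,t]$ and satisfies $|x-\bar x|\le\eps$ there.

\begin{rmk}\label{rmk:cut}
We can multiply a law $k(t,y)$ by a smooth function of $t$ that vanishes near finitely many instants and equals $1$ outside a very short set of times. By Gronwall's lemma, the trajectories change as little as we wish. So $k$ may be taken piecewise smooth in $t$, and laws may be concatenated or repeated periodically.
\end{rmk}

Let $\cV$ be the smallest algebra of smooth functions that contains the constants and the $h_j$ and obeys two rules.
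\begin{itemize}
\item[(V1)] If $\psi\in\cV$, then $g_i\psi\in\cV$ for every $i$.
\item[(V2)] If $b_j,\psi_j\in\cV$ and the form $\varpi=\sum_jb_j\,\dd\psi_j$ satisfies $\varpi(g_i)\equiv0$ for all $i\in I$, then $\varpi(f)\in\cV$.
\end{itemize}
We call its elements \emph{virtual outputs}, and write $x\sim x'$ if all of them agree at $x$ and $x'$. The first use of (V1) gives the virtual output of~\cite{CJMMR}. Rule (V2) adds the combinations of time derivatives that the disturbance does not affect, as in unknown-input observability~\cite{DPI}. If $I=\emptyset$, then $\cV$ is generated by the observation space, and for analytic systems $\sim$ is indistinguishability~\cite{HK}.

We use two assumptions.
\begin{itemize}
\item[(A)] $f,g,h$ are real analytic. The Lie algebra generated by $f,g_1,\dots,g_m$ has rank $n$ at every point (accessibility). The $g_i$ with $i\in I$ commute.
\item[(H)] Either $g_ih\not\equiv0$ for some $i\in I$, or $L_gh$ has rank at least two at some point.
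\end{itemize}

\begin{thm}\label{thm:main}
Assume (A) and (H). For a smooth feedback $\alpha$, consider the properties:
\begin{itemize}
\item[(a)] memoryless controllers reproduce $\alpha$;
\item[(b)] controllers of arbitrary dimension reproduce $\alpha$;
\item[(c)] there is an analytic function $\Delta\not\equiv0$ such that $\alpha(x)=\alpha(x')$ whenever $x\sim x'$ and $\Delta(x)\Delta(x')\ne0$.
\end{itemize}
Then (c)$\Rightarrow$(a)$\Rightarrow$(b). If all the $g_i$ commute and are linearly independent at some point, the three properties are equivalent.
\end{thm}

Three consequences are worth spelling out.
\begin{itemize}
\item For $m=1$ and $I=\{1\}$, the conditions on the input fields follow from $L_gh\not\equiv0$. Memory is then redundant, whether or not the system is observable.
\item For $I=\emptyset$, an observable system satisfies (c) for every $\alpha$. If $L_gh$ has rank two or more at one point, every state feedback is reproduced without memory, even if $L_gh$ is constant.
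\item Nothing is required on the set $\{\Delta=0\}$. Observability may degenerate there, and the operating point may lie there.
\end{itemize}

When the rank condition holds everywhere, (A) can be dropped. This allows states that cannot be controlled, such as unknown constant parameters.

\begin{thm}\label{thm:smooth}
Let $f,g,h$ be smooth, let $I=\emptyset$, and let $L_gh$ have rank at least two at every point. Then memoryless controllers reproduce every smooth $\alpha$ that is constant on the classes of $\sim$.
\end{thm}

Both theorems are proved in section~\ref{sec:extract}. Stability carries over from the ideal loop by a standard argument, see~\cite{MA00}.

\begin{crl}\label{cor:stab}
Suppose that memoryless controllers reproduce $\alpha$, and that~\eqref{eq:ideal} is input-to-state stable:
\[
|\bar x(t)|\le\beta(|\bar x(0)|,t)+\gamma(\|d\|_\infty),\quad \beta\in\mathcal{KL},\ \gamma\in\mathcal K.
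\]
(For $I=\emptyset$ this is global asymptotic stability.) Then for all $R,\bar d,\eps>0$ there is a smooth time-periodic law $u=k(t,y)$ such that
\[
|x(t)|\le\beta(|x(0)|,t)+\gamma(\|d\|_\infty)+\eps,\qquad t\ge0,
\]
whenever $|x(0)|\le R$ and $\|d\|_\infty\le\bar d$. For $d=0$ there is also a smooth memoryless law, not necessarily periodic, such that $x(t)\to0$ uniformly over $|x(0)|\le R$.
\end{crl}
\begin{proof}
Let $\eps\le1$ and $R'=\max(R,\gamma(\bar d)+1)$, and choose $T$ with $\beta(R',T)\le\eps/2$. Reproduce $\alpha$ on $[0,T]$ on a large ball, and repeat the law periodically. By Gronwall's lemma for~\eqref{eq:ideal}, we can make the error at most $\eps/2$ over any two consecutive periods that start in $\{|x|\le R'\}$. By induction, $|x(jT)|\le R'$ for all $j$. For $t\le T$ the bound is immediate. For $t\ge T$, compare $x$ with the ideal solution started from $x(jT)$, where $T\le t-jT<2T$.

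For the last claim, let $\rho_j=2^{-j}R$ and choose $T_j\ge1$ with $\beta(\rho_j,T_j)\le\rho_{j+1}/2$. Concatenate laws with horizon $T_j$ and accuracy $\rho_{j+1}/2$. The $j$th stage starts in the ball of radius $\rho_j$, and $|x|\le\beta(\rho_j,0)+\rho_{j+1}$ during it.
\end{proof}

The next result applies in particular to every controllable linear plant.

\begin{crl}\label{cor:gen}
Assume (A) with $I=\{1\}$ and $g_1\not\equiv0$. For Lebesgue almost every polynomial $P$ of degree at most $4n+1$, memoryless controllers that measure only the scalar $h_1+P$ reproduce every smooth state feedback.
\end{crl}
\begin{proof}
We use the dimension count of embedding theory~\cite{Takens,SYC}. Let $x\ne x'$ be points where $g_1\ne0$. A polynomial of degree at most $4n+1$ can have zero $2n$-jet at $x'$ and any $2n$-jet at $x$. Hence the $2n+1$ numbers
\[
g_1^j(h_1+P)(x)-g_1^j(h_1+P)(x'),\qquad 0\le j\le 2n,
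\]
depend affinely and surjectively on $P$. The triples $(x,x',P)$ for which they all vanish form a manifold of dimension one less than that of the space of polynomials. Its projection on that space is a null set. For $P$ outside it, (c) holds for all $\alpha$ with $\Delta=|g_1|^2$. Finally, (H) holds for $P$ outside a proper affine subspace.
\end{proof}

\section{Averaging with a state-dependent phase}\label{sec:avg}
Fix an open ball $\Omega\subset\R^n$ and a bound $\bar d$. Vector fields are smooth on $\Omega$ and may depend on time in a piecewise smooth way. A \emph{trajectory} of $F$ is a solution of $\dot x=F(t,x)+g(x)d$ with $\|d\|_\infty\le\bar d$. Given $T$, it is \emph{in $K$} if it is defined on some $[0,t]\subset[0,T]$ and takes its values in $K$. The \emph{defect} relative to $F$ of a curve $x$, with disturbance $d$, is
\[
\sup_s\Bigl|x(s)-x(0)-\int_0^s\bigl(F(\tau,x)+g(x)d\bigr)\dd\tau\Bigr|.
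\]
We use Gronwall's lemma in the following form.
\begin{itemize}
\item[(G)] Let $K$ lie in the interior of a compact ball $K_1\subset\Omega$. A curve with defect at most $\delta$ stays within $C\delta$ of the trajectory of $F$ with the same initial point and disturbance, as long as both are in $K_1$. Here $C$ depends only on $F,g,K_1,T,\bar d$. So for small $\delta$, if one of them stays in $K$, the other cannot leave $K_1$.
\end{itemize}

We call $F$ \emph{admissible} if, for every compact $K\subset\Omega$ and all $T,\delta>0$, there is a piecewise smooth law $k(t,y)$ all of whose closed-loop trajectories in $K$ have defect at most $\delta$ relative to $F$. By (G) and remark~\ref{rmk:cut}, property (a) holds as soon as $f+g\alpha$ is admissible for all $\Omega$ and $\bar d$. Let $\cE$ be the set of time-independent admissible fields.

\begin{lem}\label{lem:E}
\begin{itemize}
\item[(i)] Suppose that for all $K,T,\delta$ there is an admissible $F'$ whose trajectories in $K$ have defect at most $\delta$ relative to $F$. Then $F$ is admissible.
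\item[(ii)] If $F(t,\cdot)\in\cE$ for every $t$, then $F$ is admissible.
\item[(iii)] $\cE$ is convex, and closed under locally uniform convergence to smooth limits.
\end{itemize}
\end{lem}
\begin{proof}
(i) Choose $F'$ for $K_1$. By (G), a closed-loop trajectory in $K$ with very small defect relative to $F'$ is very close to a trajectory of $F'$ in $K_1$. Its defect relative to $F$ is then at most $2\delta$.

(ii) On $[0,T]\times K$, approximate $F$ uniformly by a field that is piecewise constant in $t$ with values in $\cE$. Concatenate the corresponding laws. The defects add up.

(iii) Closedness is clear. By (ii), a field that alternates between $F_1,F_2\in\cE$ at intervals $\tau$ is admissible. Its trajectories in $K$ have a speed bounded independently of $\tau$, hence defect $O(\tau)$ relative to $(F_1+F_2)/2$. By (i), $\cE$ is midpoint convex. Being closed, it is convex.
\end{proof}

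It follows that
\[
\cL:=\{Z:\ f+\lambda Z\in\cE\text{ for all }\lambda\in\R\}
\]
is a closed linear space. It contains $P(h)g_i$ for every polynomial $P$. The next lemma is the only averaging computation that we need.

\begin{lem}\label{lem:avg}
Let $\eta$ be smooth on $\Omega$, and let $c$ be a constant such that $\nu:=c+f\eta>0$. Put $\theta=\omega(ct+\eta)$. Let $Z,Z'$ be fields such that
\begin{itemize}
\item $(\cos\theta)Z$ and $(\sin\theta)Z'$ belong to $\cL$ for all $\omega$ and $t$;
\item at every point where $(Z,Z')\ne0$, we have $Z\eta=Z'\eta=0$ and $g_i\eta=0$ for $i\in I$.
\end{itemize}
Then, with $D$ denoting the Jacobian,
\[
G:=D(Z'/\nu)Z-D(Z/\nu)Z'\in\cL.
\]
\end{lem}
\begin{proof}
Let $S=\cos\theta\,Z+\sin\theta\,Z'$. The field $f+\sqrt\omega\,S$ is admissible by lemma~\ref{lem:E}(ii). Along its trajectories, $\dot\theta=\omega\nu$ at almost every time at which $(Z,Z')\ne0$. Hence, uniformly over the trajectories in $K$,
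\begin{align*}
&\frac{\dd}{\dd t}\,\frac{\sin\theta\,Z-\cos\theta\,Z'}{\nu\sqrt\omega}\\
&=\sqrt\omega\,S+\bigl[\sin\theta\,D(Z/\nu)-\cos\theta\,D(Z'/\nu)\bigr]S+O(\omega^{-\frac12})\\
&=\sqrt\omega\,S-\tfrac12G+\cos2\theta\,A+\sin2\theta\,A'+O(\omega^{-\frac12}).
\end{align*}
Here $A,A'$ are smooth fields, independent of $\omega$ and $t$, that vanish wherever $Z=Z'=0$. Since $\dot x=O(\sqrt\omega)$, we also have
\[
\frac{\dd}{\dd t}\,\frac{\sin2\theta\,A-\cos2\theta\,A'}{2\omega\nu}=\cos2\theta\,A+\sin2\theta\,A'+O(\omega^{-\frac12}).
\]
Integrating both identities shows that the defect relative to $f+G/2$ is $O(\omega^{-1/2})$. So $f+G/2\in\cE$ by lemma~\ref{lem:E}(i). Replacing $Z$ with $\lambda Z$ replaces $G$ with $\lambda G$.
\end{proof}

We use two special cases.
\begin{itemize}
\item For $\eta=0$ and $c=1$ we get $G=[Z,Z']$, as in~\cite{KJ,SL}. Thus $\cL$ is a Lie algebra.
\item For $Z'=\psi Z$ we get
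\begin{equation}\label{eq:doppler}
G=\frac{Z\psi}{c+f\eta}\,Z.
\end{equation}
The plant sees the frequency $\omega(c+f\eta)$, and this Doppler shift brings $f\eta$ into the averaged system.
\end{itemize}

\section{Extracting the virtual outputs}\label{sec:extract}
Consider the subalgebras $\cB\subset C^\infty(\Omega)$ that contain $1$ and the $h_j$ and satisfy $\cB g_i\subset\cL$ for all $i$. The polynomials in $h$ form one. By Zorn's lemma there is a maximal one, which we now fix. Its elements can be fed back, in the sense that $f+g\alpha\in\cE$ for all $\alpha\in\cB^m$. The task is to show that $\cB$ is large.

Write $x\approx x'$ if all elements of $\cB$ agree at $x$ and $x'$. In this section a \emph{class} is a class of $\approx$. By maximality, $\cB$ is closed in $C^\infty(\Omega)$ under locally uniform convergence. The Stone--Weierstrass theorem then gives
\begin{equation}\label{eq:SW}
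\cB=\{\varphi\in C^\infty(\Omega):\ \varphi\text{ is constant on each class}\}.
\end{equation}
Let $\cM=\{Z:\cB Z\subset\cL\}$. This is a $\cB$-module that contains the $g_i$ and is contained in $\cL$. The smooth functions $\varphi$ with $\varphi\cM\subset\cM$ form an algebra that contains $\cB$ and multiplies each $g_i$ into $\cL$. By maximality,
\begin{equation}\label{eq:mult}
\varphi\cM\subset\cM\ \Longrightarrow\ \varphi\in\cB.
\end{equation}

\subsection{Derivatives along the input fields}
Let $Q=\sum_{i,j}(g_ih_j)^2$ and $\Omega_0=\{x\in\Omega:Q(x)>0\}$. Let $\cC$ be the algebra of smooth functions on $\Omega$ that are constant on each class contained in $\Omega_0$.

\begin{lem}\label{lem:g}
We have $Q\in\cB$, so $\Omega_0$ is a union of classes and $Q\cC\subset\cB$. Moreover, $X\cC\subset\cC$ for every $X\in\cM$.
\end{lem}
\begin{proof}
Fix $\psi\in\cB$. For $X,Y\in\cM$, put
\[
X\circ Y:=(X\psi)Y+(Y\psi)X=[X,\psi Y]-[\psi X,Y].
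\]
This field belongs to $\cL$. It is $\cB$-linear in $X$, so it belongs to $\cM$. For $X,Y,Z\in\cM$ we have
\begin{align*}
(X\circ Y)\circ Z={}&2(X\psi)(Y\psi)Z\\
&+(X\psi)(Z\psi)Y+(Y\psi)(Z\psi)X.
\end{align*}
Three times this identity, minus its two cyclic permutations, gives $4(X\psi)(Y\psi)Z\in\cM$. By~\eqref{eq:mult},
\begin{equation}\label{eq:prod}
(X\psi)(Y\psi)\in\cB.
\end{equation}
In particular $Q\in\cB$, and $Q\cC\subset\cB$ by~\eqref{eq:SW}. Polarizing~\eqref{eq:prod} gives, for $X,X'\in\cM$ and $\psi,\psi'\in\cB$,
\begin{equation}\label{eq:pol}
(X\psi)(X'\psi')+(X\psi')(X'\psi)\in\cB.
\end{equation}

Now let $Y=g_i$, $\psi'=h_j$ and $q=Y\psi'$. By~\eqref{eq:prod}, $q^2$ and $q\,X\psi'$ belong to $\cB$. Also $qY\in\cM$, since it is half of $Y\circ Y$ formed with $\psi'$. Take $X'=qY$ in~\eqref{eq:pol}. The choice $X=Y$ gives $q^2\,Y\psi\in\cB$. For general $X$, multiplication by $q^2$ gives
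\[
q^4X\psi+(q\,X\psi')(q^2\,Y\psi)\in\cB.
\]
So $q^4X\psi\in\cB$ for every entry $q$ of $L_gh$, and therefore $X\cB\subset\cC$. Finally, for $\varphi\in\cC$ we have $Q\,X\varphi=X(Q\varphi)-\varphi\,XQ\in\cC$. Hence $X\varphi\in\cC$.
\end{proof}

\subsection{Derivatives along the drift}
\begin{lem}\label{lem:f}
Let $\eta,\chi\in\cB$, with $f\eta$ bounded on $\Omega$ and $g_i\eta=0$ on $\{\chi\ne0\}$ for all $i\in I$. Let $x\approx x'$ and $\chi(x)\ne0$. Suppose that
\begin{itemize}
\item[(1)] $g_ih(x)\ne0$ for some $i\in I$, or
\item[(2)] $g_ih\equiv0$ for all $i\in I$, and $L_gh(x)$ has rank at least two.
\end{itemize}
Then $f\eta(x)=f\eta(x')$.
\end{lem}
\begin{proof}
In both cases $x\in\Omega_0$. Suppose that we have found $Y\in\chi\cM$ and $\psi\in\cB$ with $Y\eta\equiv0$ and $Y\psi(x)\ne0$. Take $c>\sup|f\eta|$ and $b\in\cB$, and apply lemma~\ref{lem:avg} to $Z=bY$ and $Z'=\psi Z$. This is allowed because $\cos\theta,\sin\theta\in\cB$ by~\eqref{eq:SW}. By~\eqref{eq:doppler},
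\[
b^2W\in\cL,\qquad\text{where }W:=\frac{Y\psi}{c+f\eta}\,Y.
\]
Since $4b=(b+1)^2-(b-1)^2$, it follows that $W\in\cM$. By lemma~\ref{lem:g}, both $Y\psi$ and $W\psi=(Y\psi)^2/(c+f\eta)$ agree at $x$ and $x'$. Hence so does $f\eta$.

In case (1), take $Y=\chi g_i$ and for $\psi$ a suitable $h_j$.

In case (2), number the inputs and outputs so that $(g_ih_j(x))_{i,j\le2}$ is invertible. Take
\[
Y=\chi Q\,\bigl[(g_1\eta)g_2-(g_2\eta)g_1\bigr],
\]
which is in $\chi\cM$ by lemma~\ref{lem:g} and annihilates $\eta$. If $(g_1\eta,g_2\eta)\ne0$ at $x$, then $\psi=h_1$ or $\psi=h_2$ works. Otherwise, apply what has just been proved to $\eta+h_1$ and to $h_1$, and subtract.
\end{proof}

\emph{Proof of theorem~\ref{thm:smooth}:} Here $\Omega_0=\Omega$, so $\cC=\cB$. Let $\psi$ be smooth on $\R^n$, with its restriction to $\Omega$ in $\cB$. Then $g_i\psi\in\cB$ by lemma~\ref{lem:g}. Also $f\psi\in\cB$, by~\eqref{eq:SW} and lemma~\ref{lem:f} with $\chi=1$. Thus $\cV\subset\cB$, so $x\approx x'$ implies $x\sim x'$. By~\eqref{eq:SW}, $\alpha\in\cB^m$.\hfill$\blacksquare$

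\smallskip
For theorem~\ref{thm:main} we must allow denominators. We must also replace the form $\varpi$ of (V2) with a function that can be placed in the phase. Let $\cA$ be the algebra of analytic functions on $\R^n$ whose restrictions to $\Omega$ belong to $\cB$.

\begin{prop}\label{prop:V}
Assume (A) and (H). For every $\varphi\in\cV$ there is a nonzero $b\in\cA$ such that $b\varphi\in\cA$.
\end{prop}
\begin{proof}
Let $\cR$ be the algebra of analytic functions $\varphi$ with this property. It contains the constants and the $h_j$. It also contains the analytic elements of $\cC$, since $Q\not\equiv0$ by (H). If $\varphi$ is analytic and $b\varphi\in\cR$ for some nonzero $b\in\cA$, then $\varphi\in\cR$. We show that $\cR$ obeys (V1) and (V2).

If $b\varphi=\psi$ with $b,\psi\in\cA$, then $b^2g_i\varphi=b\,g_i\psi-\psi\,g_ib\in\cC$. This gives (V1).

For (V2), multiply $\varpi$ by the cube of a common denominator. We may then assume that $\varpi=\sum_jb_j\,\dd\psi_j$ with $b_j,\psi_j\in\cA$. Let $\cW\subset\cC$ be the linear span of the $\psi_j$ and of their iterated derivatives along the $g_i$, $i\in I$. Choose $J\subset I$ and $\phi=(\phi_l)_{l\in J}$ in $\cW$, with $|J|$ as large as possible, such that
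\[
\Delta_1:=\det(g_i\phi_l)_{i,l\in J}\not\equiv0.
\]
If $J=\emptyset$, put $\Delta_1=1$. Let $\Delta_2\not\equiv0$ be an entry $g_ih_j$ with $i\in I$ if there is one, and a $2\times2$ minor of $L_gh$ otherwise. Both $\Delta_1$ and $\Delta_2$ belong to $\cC$. We claim that
\begin{equation}\label{eq:claim}
x_0\approx x_0',\ (\Delta_1\Delta_2)(x_0)\ne0\ \Rightarrow\ \varpi(f)(x_0)=\varpi(f)(x_0').
\end{equation}
Given~\eqref{eq:claim} and~\eqref{eq:SW}, the functions $Q\Delta_1\Delta_2$ and $Q\Delta_1\Delta_2\,\varpi(f)$ belong to $\cA$, and (V2) follows.

To prove~\eqref{eq:claim}, put $\Phi=(\phi,\Delta_1,Q)$ and
\[
N=\{x\in\Omega:\ |\Phi(x)-\Phi(x_0)|<r\}.
\]
For small $r$, $N$ is an open union of classes in $\Omega_0$, on which $\Delta_1$ is bounded away from zero. Let $\Gamma_\sigma$ be the time-one flow of $\sum_{i\in J}\sigma_ig_i$. As $\overline\Omega$ is compact, the inverse function theorem applies to $\sigma\mapsto\phi(\Gamma_\sigma x)$ uniformly in $x\in N$. So for small $\rho$, and then small $r$, there is a unique $\sigma(x)$ with
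\[
|\sigma(x)|<\rho,\qquad \phi(\Gamma_{\sigma(x)}x)=\phi(x_0),
\]
and $\sigma$ is smooth on $N$ with bounded differential. Define
\[
\eta_0(x)=\sum_jb_j(x_0)\,\psi_j(\Gamma_{\sigma(x)}x),\qquad x\in N.
\]
This function has three properties.

First, $\eta_0(x)=\eta_0(x')$ whenever all elements of $\cW$ agree at $x,x'\in N$. Indeed, for $\psi\in\cW$ the analytic maps $\sigma\mapsto\psi(\Gamma_\sigma x)$ and $\sigma\mapsto\psi(\Gamma_\sigma x')$ have the same Taylor series at $0$. They therefore coincide for $|\sigma|<\rho$, and in particular $\sigma(x)=\sigma(x')$. Thus $\eta_0$ is constant on classes.

Second, $g_i\eta_0=0$ for all $i\in I$. For $i\in J$, commutativity gives $\sigma(\Gamma_\tau x)=\sigma(x)-\tau$ for small $\tau$, which proves this case. For $i\in I\setminus J$, choose functions $\lambda_l$ on $N$ such that $X=g_i-\sum_{l\in J}\lambda_lg_l$ annihilates $\phi$. For $\psi\in\cW$, the product $\Delta_1X\psi$ is, up to sign, a determinant of size $|J|+1$, which vanishes by maximality. So all elements of $\cW$ are constant along $X$. By the first property $X\eta_0=0$, hence $g_i\eta_0=0$.

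Third, at $x_0$ and at $x_0'$ we have $\sigma=0$ and $b_j=b_j(x_0)$. At these two points, therefore,
\[
\dd\eta_0=\varpi+\sum_{i\in J}\varpi(g_i)\,\dd\sigma_i=\varpi.
\]

Finally, take smooth cut-off functions $\chi,\chi_1$ of $\Phi$, supported in $N$, with $\chi(x_0)=1$ and $\chi_1=1$ near the support of $\chi$. By~\eqref{eq:SW}, $\chi$ and $\eta:=\chi_1\eta_0$, extended by zero, belong to $\cB$. Lemma~\ref{lem:f} applies to them and gives~\eqref{eq:claim}.
\end{proof}

\subsection{Proof of theorem~\ref{thm:main}}
The implication (a)$\Rightarrow$(b) is trivial.

\emph{(c)$\Rightarrow$(a).} Fix a compact $K\subset\Omega$, $T>0$ and $0<\delta\le1$. The ring of germs of real analytic functions along a compact semianalytic set is Noetherian~\cite{Frisch}. Apply this to the functions $\varphi(x)-\varphi(x')$, $\varphi\in\cV$, on $\overline\Omega\times\overline\Omega$. It shows that finitely many elements of $\cV$ define $\sim$ on $K$. Let $b$ be the product of their denominators from proposition~\ref{prop:V}, and put $\Delta'=b\Delta$. Then $\alpha(x)=\alpha(x')$ whenever $x\approx x'$ are points of $K\cap\{\Delta'\ne0\}$.

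It remains to deal with the set $\{\Delta'=0\}$, where the disturbance might try to hold the state. Put
\[
U_0=1+\max_K|\alpha|,\qquad U=2\sqrt m\,U_0+\bar d.
\]
Lemma~\ref{lem:shake} in the appendix, applied to $\Delta',K,T,U,\delta$, gives a signal $v(t)$ and a number $r>0$. By the Stone--Weierstrass theorem there is $\hat\alpha\in\cB^m$ with
\[
|\hat\alpha-\alpha|\le\delta\quad\text{on }K\cap\{|\Delta'|\ge r\}.
\]
Composing each component with a smooth saturation, we may assume that $|\hat\alpha|\le2\sqrt m\,U_0$ everywhere.

The field $f+g(\hat\alpha+v(t))$ is admissible by lemma~\ref{lem:E}(ii). Its trajectories in $K$ are covered by lemma~\ref{lem:shake}, with $e=\hat\alpha(x)+d$. They spend time at most $\delta$ in $\{|\Delta'|<r\}$, and $|\int_0^sg(x)v|\le\delta$. So their defect relative to $f+g\alpha$ is at most
\[
\delta+\delta\bigl(T+(2\sqrt m+1)U_0\bigr)\max_K|g|.
\]
By lemma~\ref{lem:E}(i), $f+g\alpha$ is admissible.

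\emph{(b)$\Rightarrow$(c).} We construct disturbances that hide the difference between equivalent states. Choose $J\subset I$ and $(\phi_l)_{l\in J}$ in $\cV$, with $|J|$ as large as possible, such that $\Delta_0=\det(g_i\phi_l)_{i,l\in J}\not\equiv0$ (with $\Delta_0=1$ if $J=\emptyset$). On $\{\Delta_0\ne0\}$ there is an analytic map $\mu$, with $\mu_i=0$ for $i\notin J$, such that $\tilde f=f+g\mu$ annihilates the $\phi_l$.

For $\psi\in\cV$, Cramer's rule gives $c_l\in\cV$ such that
\[
\varpi=\Delta_0\,\dd\psi-\sum_lc_l\,\dd\phi_l
\]
annihilates $g_i$ for $i\in J$. By maximality it annihilates $g_i$ for all $i\in I$. Hence $\Delta_0\tilde f\psi=\varpi(\tilde f)=\varpi(f)\in\cV$. So the algebra $\cV[1/\Delta_0]$ is stable under $\tilde f$ and all the $g_i$.

It follows that two solutions of
\begin{equation}\label{eq:masked}
\dot x=\tilde f(x)+g(x)u(t)
\end{equation}
with equivalent initial states and the same input remain equivalent while they stay in $\{\Delta_0\ne0\}$. For constant $u$ this follows from the Taylor series in $t$. It extends to piecewise constant $u$, and then to continuous $u$ by approximation.

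Put $\Delta=\Delta_0\det(g^{\top}g)$, and let $x_0\sim x_0'$ with $\Delta(x_0)\Delta(x_0')\ne0$. Take small closed balls $O,O'\subset\{\Delta\ne0\}$ centered at these points. The $g_i$ commute and are independent there, so each ball carries an $\R^m$-valued function $\zeta$ with $L_g\zeta=\mathrm{Id}$. Let $\bar d$ bound $|\mu|$ on $K=O\cup O'$. Let $\tau$ be so small that the ideal solutions from $x_0$ and $x_0'$ stay in the balls of half the radius on $[0,\tau]$. Take a controller given by (b) for $K,\tau,\bar d$ and a small $\eps$.

Connect this controller to~\eqref{eq:masked}, starting from $x_0$. As long as $x\in O$, this is the closed loop with the disturbance $d(t)=\mu(x(t))$. So $x$ is $\eps$-close to the corresponding ideal solution $\bar x$, and the closed-loop solution exists and stays in $O$ on $[0,\tau]$. Let $u(t)$ be its input. Since the disturbance terms cancel,
\[
\frac{\dd}{\dd t}\bigl(\zeta(x)-\zeta(\bar x)\bigr)=f\zeta(x)-f\zeta(\bar x)+u-\alpha(\bar x).
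\]
Therefore
\begin{equation}\label{eq:int}
\int_0^\tau u\,\dd t=\tau\alpha(x_0)+O(\tau^2)+O(\eps),
\end{equation}
with constants that do not depend on the controller.

Now let $x'$ solve~\eqref{eq:masked} from $x_0'$ with the same $u$. As long as $x'\in O'$ we have $h(x')=h(x)$, so $x'$ is also a closed-loop solution, with disturbance $\mu(x'(t))$. It too stays in its ball on $[0,\tau]$, and~\eqref{eq:int} holds with $x_0'$ in place of $x_0$. Letting $\eps\to0$ and then $\tau\to0$ gives $\alpha(x_0)=\alpha(x_0')$.\hfill$\blacksquare$

\section{Worked examples}\label{sec:ex}
\subsection{A system that is unobservable at its equilibria}
The example of~\cite{CJMMR} is
\[
\dot x_1=x_2,\quad\dot x_2=x_3,\quad\dot x_3=u+d,\quad y=x_2+x_1x_3.
\]
It is controlled there with a demodulator and a fourth-order observer. Rule (V1) gives $x_1=L_gh\in\cV$. Since $gx_1=0$, rule (V2) gives $x_2\in\cV$, and in the same way $x_3\in\cV$. By theorem~\ref{thm:main}, every smooth state feedback is reproduced without memory. Corollary~\ref{cor:stab}, applied to a linear stabilizing feedback, gives semiglobal practical input-to-state stabilization of any point $(r,0,0)$ by a periodic law $u=k(t,y)$. The controller has no integral action, so a constant disturbance leaves the same offset as in the ideal loop, up to $\eps$.

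For $r>0$ and a local objective, one step of the construction suffices. By the computation of lemma~\ref{lem:avg}, the law
\[
u=k_1r-k_2y+\sqrt{2\omega}\,\bigl(\cos\omega t-k_1y\sin\omega t\bigr)
\]
averages to $u=-k_1(x_1-r)-k_2y$. The linearized averaged loop has characteristic polynomial $s^3+k_2rs^2+k_2s+k_1$, which is Hurwitz for $k_2>0$ and $0<k_1<k_2^2r$.

\subsection{A motor without saliency}
Consider a surface-mounted permanent magnet motor with measured current $\imath\in\R^2$, angle $\vartheta$, speed $w$ and unknown constant load $\tau_L$:
\begin{align*}
L\dot\imath&=u-R\imath-\phi_mw\,n(\vartheta),&\dot\vartheta&=w,\\
J\dot w&=\phi_m\,n(\vartheta)\cdot\imath-\tau_L,&\dot\tau_L&=0.
\end{align*}
Here $n(\vartheta)=(-\sin\vartheta,\cos\vartheta)$, and $L,R,J,\phi_m>0$ are known. The virtual output $L_gh=\mathrm{Id}/L$ says nothing about the state. It has rank two, however, so theorem~\ref{thm:smooth} applies.

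The components of $e=w\,n(\vartheta)$ belong to $\cV$, and so does $\det(e,fe)=w^3$. Two indistinguishable states therefore produce the same $w(t)$ for every constant input. The coefficient of $u$ in $\ddot w$ shows that they have the same $n(\vartheta)$. Then $\dot w$ shows that they have the same $\tau_L$. So a memoryless current feedback reproduces every smooth state feedback that is $2\pi$-periodic in $\vartheta$. This includes operation at standstill, and feedbacks that use the unknown load.

\subsection{When memory is needed}
We finally show that (H) cannot be dropped.

\begin{prop}\label{prop:sharp}
Let $m=p=1$ and $I=\{1\}$. Assume (A), and that $gf^jh\not\equiv0$ for some $j\ge0$. Then (a) and (b) are equivalent for all smooth $\alpha$ if and only if $L_gh\not\equiv0$.
\end{prop}
\begin{proof}
Sufficiency is theorem~\ref{thm:main}. Suppose that $L_gh\equiv0$. Let $j\ge1$ be minimal with $gf^jh\not\equiv0$, and put $\psi=f^jh$ and $\alpha=\lambda\psi$ with $\lambda\in\R$.

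Property (b) holds by the saturated high-gain design of~\cite{EK}. Indeed $y^{(j)}=\psi(x)$, and this signal has a bounded derivative while $x$, $u$ and $d$ are bounded. Let $\hat\psi$ be $y$ filtered by $s^j/(1+\tau s)^{j+1}$, and let $u$ be $\lambda\hat\psi$ passed through a smooth saturation at a high fixed level. As $\tau\to0$, $\hat\psi-\psi(x)\to0$ uniformly on $[t_0,T]$ for each $t_0>0$. So the defect tends to zero, and (G) applies.

To refute (a), take $d=0$, a point $x_0$ with $g\psi(x_0)\ne0$, and local coordinates in which $g$ is constant. Near $x_0$, every memoryless closed loop has divergence
\[
\operatorname{div}f+\partial_yk\;L_gh=\operatorname{div}f\ge-C.
\]
For a suitable $\lambda$, the ideal loop has divergence $\operatorname{div}f+\lambda\,g\psi\le-C-1$ there. Let $O$ be a small closed ball around $x_0$, and let $t>0$ be small. The ideal image of $O$ at time $t$ is compact, of volume at most $e^{-(C+1)t}|O|$. For small $\eps$, its $\eps$-neighborhood cannot contain the closed-loop image, whose volume is at least $e^{-Ct}|O|$.
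\end{proof}

Without disturbance, rank two cannot be lowered to rank one. The system
\[
\dot x_1=x_2+u,\qquad\dot x_2=x_1+x_2,\qquad y=x_1
\]
is controllable and observable, with $L_gh=1$. Under any smooth law $k(t,y)$, the difference $\xi$ of two solutions satisfies
\[
\dot\xi_1=\kappa(t)\xi_1+\xi_2,\qquad\dot\xi_2=\xi_1+\xi_2
\]
for some continuous function $\kappa$. If $\xi(0)=(0,\delta)$ with $\delta>0$, then $\xi$ stays in the positive quadrant and $\xi_2(t)\ge\delta e^t$. The two solutions cannot both be bounded. By corollary~\ref{cor:stab}, no globally stabilizing feedback is reproduced without memory.

\begin{rmk}
In the undisturbed case with $L_gh$ of rank one, theorem~\ref{thm:main} still gives a sufficient condition: declare disturbed one input with $g_ih\not\equiv0$. We do not have a necessary and sufficient condition in that case.
\end{rmk}

\section*{Appendix: leaving an analytic set in spite of disturbances}
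The following lemma provides an open-loop injection that moves the state very little, yet prevents it from lingering near a given analytic set. The perturbation $e$ may act on all the inputs.

\begin{lem}\label{lem:shake}
Assume (A), and let $\Delta\not\equiv0$ be analytic on $\R^n$. For every compact $K$ and all $T,U,\delta>0$, there are a piecewise constant $v:[0,T]\to\R^m$ and $r>0$ with the following property. Every solution in $K$ of
\begin{equation}\label{eq:shake}
\dot x=f(x)+g(x)\bigl(v(t)+e(t)\bigr),\qquad\|e\|_\infty\le U,
\end{equation}
satisfies $|\int_0^sg(x)v\,\dd t|\le\delta$ for all $s$, and spends time at most $\delta$ in $\{|\Delta|<r\}$.
\end{lem}
\begin{proof}
Let $\bD_k$ be the vector of all derivatives $X_1\cdots X_j\Delta$ with $0\le j\le k$ and $X_1,\dots,X_j\in\{f,g_1,\dots,g_m\}$. If all the $\bD_k$ vanished at a point, then by accessibility so would the Taylor series of $\Delta$, which is impossible. Fix an open ball $\Omega'\supset K$. By compactness, some $\bD_N$ has no zero on $\overline{\Omega'}$.

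We prove the statement with $\bD_k$ in place of $\Delta$, for all compact $K\subset\Omega'$ and all $\delta$, by downward induction on $k$. The case $k=0$ is the lemma. For $k=N$, take $v=0$ and $r$ small.

Assume the statement for $k+1$. Let $K$ lie in the interior of a compact ball $K_1\subset\Omega'$, and let $v,r'$ be given for $K_1$ and $\delta$. Put $U'=U+\sup|v|$ and
\[
\Sigma=\{x\in K:\ \bD_k(x)=0,\ |\bD_{k+1}(x)|\ge r'/2\}.
\]
At a point $x\in\Sigma$, the derivatives $f\bD_k$ and $g_i\bD_k$ are not all zero. So the set
\[
H_x=\{u\in\R^m:\ f\bD_k(x)+L_g\bD_k(x)\,u=0\}
\]
is empty or contained in a hyperplane. Let $\Lambda=\{-M,\dots,M\}^m$. The fraction of its points within distance $U'$ of a hyperplane is at most $(2U'\sqrt m+1)/(2M+1)$. Choose $M$ so that this is at most $\delta$.

Call $w\in\Lambda$ \emph{good} for $x$ if its distance to $H_x$ exceeds $U'$. In that case the compact convex set
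\[
\{f\bD_k(x)+L_g\bD_k(x)(w+e'):\ |e'|\le U'\}
\]
avoids the origin, so some unit linear form is positive on it. By continuity and compactness, we can cover $\Sigma$ by finitely many open balls $O_j$, and find $\kappa>0$, with the following property. For each $j$ and all but a fraction $\delta$ of the $w\in\Lambda$, there is a unit vector $\ell$ such that
\begin{equation}\label{eq:mono}
\ell\cdot\bigl(f\bD_k+L_g\bD_k\,(w+e')\bigr)\ge\kappa,\qquad|e'|\le U',
\end{equation}
on the concentric ball $2O_j$ of twice the radius.

Let $w(t)$ run periodically through $\Lambda$, holding each value for a time $\tau$. Let $x$ be a solution in $K$ of~\eqref{eq:shake} with $v+w$ in place of $v$. Its speed is bounded independently of $\tau$, and $w$ has zero mean. Hence $\int_0^sg(x)w\,\dd t=O(\tau)$. By Gronwall's lemma, $x$ is $O(\tau)$-close to a solution in $K_1$ of~\eqref{eq:shake} with input $v$ and the same $e$. We can therefore fix $\tau$ so small that the period is at most $1$ and, for every such $x$:
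\begin{itemize}
\item $|\int_0^sg(x)(v+w)\,\dd t|\le2\delta$ for all $s$;
\item $x$ spends time at most $\delta$ in $\{|\bD_{k+1}|<r'/2\}$;
\item if $x$ meets $O_j$ during a period, it stays in $2O_j$ throughout that period.
\end{itemize}

For small $r$, the balls $O_j$ cover the points of $K$ where $|\bD_k|<r$ and $|\bD_{k+1}|\ge r'/2$. Consider a period during which $x$ meets some $O_j$. The values of $w$ for which~\eqref{eq:mono} is not available occupy at most a fraction $\delta$ of this period. While any other value is held, $\ell\cdot\bD_k(x)$ increases at rate at least $\kappa$, so $|\bD_k(x)|<r$ for a time at most $2r/\kappa$. The total time spent in $\{|\bD_k|<r\}$ is thus at most
\[
\delta+\delta(T+1)+\Bigl(\frac T\tau+1\Bigr)\frac{2r}\kappa.
\]
This is at most $\delta(T+3)$ for small $r$. Since $\delta$ is arbitrary, the statement holds for $k$.
\end{proof}

\end{document}
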